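# Honest Credible Balls for Isotonic Empirical Bayes Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian priors whose local variances are fitted by marginal likelihood under an arbitrary partial order. After inflation by a universal constant, the credible balls of the resulting posterior are asymptotically honest confidence sets over all of $\mathbb R^p$. No condition is placed on the signal, and the order may be misspecified. We find the worst-case limiting coverage exactly. The smallest radius inflation giving 95% coverage is 3.12 for a total order and 5.78 over all partial orders, both rounded up. The proof rests on a sharp finite-sample inequality: for every order and every signal, the risk is at most $5.42\ldots$ times the expected posterior variance. We also find the contraction rate at every signal. For a total order, the radius attains the best rate available to an honest confidence set.

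**Keywords:** empirical Bayes, credible sets, isotonic regression, degrees of freedom, regularization.

## 1 Introduction

Empirical Bayes regularization produces a shrinkage estimate and a measure of its uncertainty from a single fit. The second output is much harder to trust than the first. When the smoothness of a Gaussian prior is chosen by marginal likelihood, there are signals for which the coverage of credible balls tends to zero along a subsequence, under any constant inflation (Szabó, van der Vaart and van Zanten, 2015a). This happens even on smoothness ranges where honest adaptive confidence sets exist (Szabó et al., 2015b).

The Bayesian literature has responded by excluding difficult signals through polished tail or excessive bias conditions (Szabó et al., 2015a; Belitser, 2017). Other remedies replace the marginal likelihood by a risk criterion (Szabó et al., 2015b) or construct a separate, larger radius (Belitser and Nurushev, 2019). The frequentist literature builds the radius directly from an estimate of the loss (Li, 1989; Beran and Dümbgen, 1998; Baraud, 2004; Cai and Low, 2006; Robins and van der Vaart, 2006).

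Datta, Polson and Sokolov (2025), following Deaton (1980) and Xu (2007), fit an entire decreasing profile of prior variances by marginal likelihood. They bound the risk of a randomized version of the posterior mean. They leave the coverage of credible sets open, and they ask for multidimensional and graph versions of the method. For a total order, the posterior mean is the monotone modulation estimator of Beran and Dümbgen (1998). Ma, Foster and Stine (2014) show that marginal likelihood and unbiased risk estimation give the same rule here, and bound its regret. None of these works determines the coverage of the posterior.

We settle the coverage question for every partial order. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$
\kappa=\frac{2\{\phi(1)-\Phi(-1)\}}{2\Phi(-1)-\phi(1)}=2.2117\ldots,\qquad
\alpha_k(L)=\sup_{a>0}\big\{\Phi\big((L^2+1)a\big)-\Phi\big((L^2-1-2k)a\big)\big\}. \tag{1}
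$$
The contributions are as follows.

1. If the credible radius is multiplied by $L$, the largest probability of missing the truth, over all signals and all partial orders, tends to $\alpha_\kappa(L)$. For a total order the limit is $\alpha_0(L)$. Each statement excludes one critical value of $L$. On cubic grids of dimension at least two, the limit is zero for every $L>1$.
2. Stein's degrees of freedom and the risk are bounded by the expected posterior variance, with sharp constants that do not depend on the order.
3. We identify the contraction rate at each signal. For a total order it has a floor, which matches Li's lower bound for honest confidence sets.

We know of no earlier marginal likelihood credible ball proved to be both honest on the whole space and adaptive at the optimal rate.

Section 2 describes the procedure. Section 3 gives the risk bounds, Section 4 the coverage and contraction theorems, and Section 5 concludes. Proofs are in the appendices.

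## 2 Global and Local Shrinkage under a Partial Order

### 2.1 Ordered Shrinkage Priors

We observe
$$
Y_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}N(0,\lambda),\qquad i=1,\dots,p,
$$
where $\lambda=\sigma^2/n$ is known. Linear regression with a design of rank $p$ takes this form in canonical coordinates, and the Euclidean norm then becomes the prediction norm.

Fix a partial order $\preceq$ on $\{1,\dots,p\}$. A vector $g$ is *monotone* if $i\preceq j$ implies $g_i\ge g_j$. A set is *initial* if its indicator is monotone. The prior is $\theta_i\sim N(0,\tau_i^2)$ independently, with $(\tau_i^2)$ monotone.

Let $v$ be the Euclidean projection of $x=(Y_i^2/\lambda)$ onto the monotone vectors, and call its level sets *blocks*. We use three standard facts (Robertson, Wright and Dykstra, 1988, Chapter 1).

- **(I1)** $\sum g_ix_i\le\sum g_iv_i$ for every monotone $g$.
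- **(I2)** On each block, $v$ equals the average of $x$. Hence $\sum f(v_i)x_i=\sum f(v_i)v_i$ for any function $f$.
- **(I3)** The map $x\mapsto v$ is Lipschitz, and $x\le x'$ coordinatewise implies $v\le v'$.

By (I1) and (I2), for every $t$,
$$
\sum_i(v_i-t)_+=\max_{A\text{ initial}}\ \sum_{i\in A}(x_i-t),\quad\text{with the maximum attained at }A=\{v>t\}. \tag{2}
$$

Write $g_i=\tau_i^2/(\tau_i^2+\lambda)$. Up to a constant, twice the log marginal likelihood is $\sum\{g_ix_i+\log(1-g_i)\}$. By (I1) and (I2), it is maximized at $g_i=w_i$, where
$$
w_i=w(v_i),\qquad w(v)=(1-1/v)_+ .
$$
The empirical Bayes posterior, its mean, and MacKay's (1992) effective number of parameters are therefore
$$
\Pi(\cdot\mid Y)=\bigotimes_i N(w_iY_i,\lambda w_i),\qquad \widehat\theta_i=w_iY_i,\qquad T=\sum_i w_i .
$$
The total posterior variance is $\lambda T$.

Fix $\gamma\in(0,1)$. Let $\widehat r$ be the smallest radius for which the ball centered at $\widehat\theta$ has posterior mass at least $1-\gamma$. The object of study is
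$$
\widehat C(L)=\{\vartheta:\|\vartheta-\widehat\theta\|_2\le L\widehat r\}.
$$

### 2.2 Examples

The total order gives the procedure of Datta et al. (2025), computed by pooling adjacent violators. The coordinatewise order on a grid suits tensor-product bases. Trees suit wavelet coefficients, and set inclusion suits ANOVA interactions. With no order relations, $\widehat\theta_i=(1-\lambda/Y_i^2)_+Y_i$ is a nonnegative garotte.

### 2.3 Collapse properties

If all prior variances are forced to be equal, the posterior collapses to a point when $\|Y\|_2^2\le p\lambda$ (Datta et al., 2025, Theorem 1). For small $\theta\ne0$ this has probability above $1/2$, so no inflation gives good coverage.

A partial order behaves differently because it has a nested sequence of initial sets of every size. Along this sequence, the sums of $\varepsilon_i^2/\lambda-1$ form a random walk. By (2), the fit responds to the maximum of the walk, and this keeps $T$ from being small. The loss, in turn, can greatly exceed $\lambda T$ only if the walk ends far below zero. The ball therefore misses only if the walk has both a low maximum and a very negative endpoint. The reflection principle turns this into (1).

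## 3 Risk bounds for isotonic empirical Bayes shrinkage

Measure risks in units of $\lambda$, and define
$$
N(\theta)=\mathbb E_\theta T,\qquad \rho(\theta)=\lambda^{-1}\mathbb E_\theta\|\widehat\theta-\theta\|_2^2,\qquad \mathrm{df}(\theta)=\lambda^{-1}\sum_i\mathrm{Cov}_\theta(\widehat\theta_i,Y_i).
$$
With $Z_i$ independent standard normals, define the oracle risk and the complexity of the order by
$$
\rho^*(\theta)=\min_{g\in[0,1]^p\text{ monotone}}\sum_i\Big\{(1-g_i)^2\frac{\theta_i^2}{\lambda}+g_i^2\Big\},\qquad
\Gamma=\mathbb E\max_{A\text{ initial}}\sum_{i\in A}(Z_i^2-1).
$$
Taking $A$ empty or full shows that $\Gamma\ge c\sqrt p$ for a universal $c>0$. For a total order, Doob's inequality gives $\Gamma\le\sqrt{8p}$.

**Theorem 1 (Posterior variance controls risk).** *For every $p$, every partial order and every $\theta\in\mathbb R^p$,*
$$
\mathrm{df}(\theta)\le(1+\kappa)N(\theta),\qquad \rho(\theta)\le(1+2\kappa)N(\theta). \tag{3}
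$$
*Neither constant can be lowered. Moreover,*
$$
\frac{\max\{\rho^*(\theta)/4,\ \Gamma\}}{1+\kappa}\le N(\theta)\le\rho^*(\theta)+\Gamma. \tag{4}
$$

The difference $\mathrm{df}-N$ is the excess degrees of freedom of Tibshirani and Rosset (2019), who compute it for a single common variance. Here up to $p$ variances are fitted, and the excess is still at most $\kappa N$.

## 4 Coverage and Concentration Results

### 4.1 Exact worst-case coverage

Write
$$
\mathrm{miss}(\preceq,L)=\sup_{\theta\in\mathbb R^p}\mathbb P_\theta\{\theta\notin\widehat C(L)\}.
$$

**Theorem 2 (Honesty under every partial order).**

*(a) If $L^2>1+2\kappa$, then for every $p$ and every partial order,*
$$
\mathrm{miss}(\preceq,L)\le\alpha_\kappa(L)+C_{L,\gamma}\,p^{-1/9}.
$$

*(b) For every $L>0$ with $L^2\ne1+2\kappa$,*
$$
\lim_{p\to\infty}\ \max_{\preceq}\ \mathrm{miss}(\preceq,L)=\alpha_\kappa(L).
$$

Orders with few initial sets need less inflation.

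**Definition (Tame orders).** Put $\mathcal Z(t)=\sum_{A\text{ initial}}e^{-t|A|}$. A sequence of orders, with $p\to\infty$, is *tame* if $\log\mathcal Z(t)=o(\sqrt p)$ for every $t>0$.

**Theorem 3 (Total orders and grids).**

*(a) For tame orders and $L>1$, $\limsup\mathrm{miss}(\preceq,L)\le\alpha_0(L)$.*

*(b) For the total order and $L\neq1$, $\mathrm{miss}(\preceq,L)\to\alpha_0(L)$.*

*(c) For the grid $\{1,\dots,J\}^d$ with fixed $d\ge2$, and any $L>1$, $\mathrm{miss}(\preceq,L)\to0$ as $J\to\infty$.*

**Remark (Reading the formula).** The function $\alpha_k(L)$ equals $1$ for $L^2<1+2k$. Beyond this threshold it decreases from $1/2$ to $0$. The critical inflation is thus $1$ for a total order and $2.328\ldots$ over all orders.

Above the threshold, set $q=(L^2+1)/(L^2-1-2k)$ and $z=\{2\log q/(q^2-1)\}^{1/2}$. Then $\alpha_k(L)=\Phi(qz)-\Phi(z)$, which gives $\alpha_0(3.12)<0.05$ and $\alpha_\kappa(5.78)<0.05$. The limits do not depend on $\gamma$, because the posterior concentrates near a sphere. The function $\alpha_0$ also arises for confidence intervals based on a single normal observation (Blachman and Machol, 1987).

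### 4.2 Posterior contraction and the size of the ball

**Theorem 4 (Exact contraction rate).** *Let $\epsilon^2(\theta)=\lambda\{\rho^*(\theta)+\Gamma\}$. Then $\mathbb E_\theta\widehat r^{\,2}\le\epsilon^2(\theta)/\gamma$. For any $M_p\to\infty$, uniformly over partial orders and $\theta\in\mathbb R^p$,*
$$
\mathbb E_\theta\,\Pi\big(\epsilon(\theta)/M_p\le\|\vartheta-\theta\|_2\le M_p\,\epsilon(\theta)\,\big|\,Y\big)\to1 .
$$

Let $\Theta_\downarrow(s,R)$ consist of the vectors with $R\ge\theta_1^2\ge\dots\ge\theta_s^2$ and $\theta_i=0$ for $i>s$.

**Corollary 5 (Ordered sparse classes).** *For the total order and all $s\le p$,*
$$
\sup_{\theta\in\Theta_\downarrow(s,R)}\mathbb E_\theta\widehat r^{\,2}\le\lambda(s+\sqrt{8p})/\gamma .
$$
*If $R\ge\lambda$, any set with coverage at least $1-\alpha>1/2$ throughout $\mathbb R^p$ has expected squared diameter at least $c_\alpha\lambda(s+\sqrt p)$ at some point of $\Theta_\downarrow(s,R)$.*

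**Remark.** Section 5 of Datta et al. (2025) states contraction at squared rate $s\lambda$, under a second-moment condition said to follow from their risk bound. Theorem 4 at $\theta=0$ shows that both the condition and the conclusion fail when $s=o(\sqrt p)$. The additional spread is of exactly the order that honesty requires.

Finally, consider an infinite sequence with $\sigma$ fixed, and let $\mathcal W(\beta,R)=\{\theta:\sum i^{2\beta}\theta_i^2\le R^2\}$. Use the total order on the first $p_n$ coordinates, set the other prior variances to zero, and take $\widehat C(L)$ to be a ball in $\ell_2$.

**Corollary 6 (Sobolev ellipsoids).** *Fix $\beta_0>0$ and let $p_n=\lceil K_nn^{2/(4\beta_0+1)}\rceil$ with $K_n\to\infty$. For all $L>1$, $R>0$ and $\beta\ge\beta_0$,*
$$
\liminf_{n\to\infty}\inf_{\theta\in\mathcal W(\beta_0,R)}\mathbb P_\theta\{\theta\in\widehat C(L)\}\ge1-\alpha_0(L),
\qquad
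\sup_{\theta\in\mathcal W(\beta,R)}\mathbb E_\theta\widehat r^{\,2}\lesssim n^{-\frac{2\beta}{2\beta+1}}+K_n^{1/2}n^{-\frac{4\beta_0}{4\beta_0+1}} .
$$

For slowly growing $K_n$, this is the minimax rate for every $\beta\in[\beta_0,2\beta_0)$, without knowledge of $\beta$ or $R$. On this range, Szabó et al. (2015b) prove that marginal likelihood over a one-parameter family of priors fails.

## 5 Discussion

Marginal likelihood can give honest uncertainty statements when it fits a whole ordered variance profile. A poor choice of order enlarges the ball through $\rho^*$ or $\Gamma$, but it cannot break the coverage guarantee.

Several questions remain. We have not treated the two critical values of $L$. Our optimality statements concern the rate of the radius for total orders, and not its constant. On grids, $\Gamma/\sqrt p\to\infty$, so the ball is larger than necessary near zero. Appendix D allows an estimated noise variance when the residual degrees of freedom are much larger than $p$, and does not cover the proportional regime.

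## References

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.

Belitser, E. (2017). On coverage and local radial rates of credible sets. *Ann. Statist.* 45.

Belitser, E. and Nurushev, N. (2019). General framework for projection structures. arXiv:1904.01003.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.

Bhatia, D. P., Prasad, M. A. and Arora, D. (1997). Asymptotic results for the number of multidimensional partitions of an integer and directed compact lattice animals. *J. Phys. A* 30.

Blachman, N. and Machol, R. (1987). Confidence intervals based on one or more observations. *IEEE Trans. Inform. Theory* 33.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34.

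Datta, J., Polson, N. and Sokolov, V. (2025). Bayesian global-local regularization. arXiv:2512.13992.

Deaton, L. W. (1980). An empirical Bayes approach to polynomial regression under order restrictions. *Biometrika* 67.

Dudley, R. M. (1979). Lower layers in $\mathbb R^2$ and convex sets in $\mathbb R^3$ are not GB classes. *Lecture Notes in Math.* 709.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Ma, Z., Foster, D. and Stine, R. (2014). Adaptive monotone shrinkage for regression. *Proc. UAI*; arXiv:1505.01743.

MacKay, D. J. C. (1992). Bayesian interpolation. *Neural Comput.* 4.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

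Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Szabó, B., van der Vaart, A. and van Zanten, H. (2015a). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43.

Szabó, B., van der Vaart, A. and van Zanten, H. (2015b). Honest Bayesian confidence sets for the $L^2$-norm. *J. Statist. Plann. Inference* 166.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114.

Xu (2007). PhD thesis, as described in Datta et al. (2025), Section 2.6.

## Appendix A. Proof of Theorem 1

In all appendices we rescale so that $\lambda=1$. Constants $C$ depend at most on $L$ and $\gamma$. A sum $\sum_B$ runs over the blocks whose value $v_B$ exceeds $1$. Put
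$$
\Lambda=\|\widehat\theta-\theta\|^2,\qquad D=\sum_B\frac1{v_B},\qquad H=\sum_i(v_i-1)_+,\qquad U=\sum_i(1-v_i)_+ .
$$

### Proof outline

The divergence of $\widehat\theta$ is $T+2D$. We bound $D$ by applying Stein's identity to a second vector field, chosen to give equality when the signal is zero and all blocks are singletons. A coupling with pure noise then gives (4).

### Auxiliary lemmas

We use the second-order Stein formula (Stein, 1981; Bellec and Zhang, 2021). For a Lipschitz map $F:\mathbb R^p\to\mathbb R^p$, the variable $\Delta=\langle\varepsilon,F(Y)\rangle-\operatorname{div}F(Y)$ satisfies
$$
\mathbb E\Delta=0,\qquad \mathbb E\Delta^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}\{(\nabla F)^2\}. \tag{5}
$$

**Lemma 7 (Blockwise differentiation).** *Let $g$ be continuous, zero on $[0,1]$, and continuously differentiable on $(1,\infty)$, with $g$ and $vg'(v)$ bounded. Then $F_g(Y)=(Y_ig(v_i))_i$ is Lipschitz. Almost everywhere its Jacobian is symmetric and block diagonal. On a block $B$, the eigenvalues are $g(v_B)$, with multiplicity $|B|-1$, and $g(v_B)+2v_Bg'(v_B)$. In addition, $\operatorname{Var}T\le4p$.*

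*Proof.* For almost every $Y$, the averages of $Y_i^2$ over distinct nonempty sets are distinct and differ from $1$. By (I2) and continuity of $v$, the blocks are locally constant at such a point. The Jacobian on $B$ is then
$$
g(v_B)I+2g'(v_B)Y_BY_B^\top/|B|,\qquad\text{where }\|Y_B\|^2=|B|v_B .
$$
This gives the eigenvalues. The map is locally Lipschitz with bounded Jacobian, so it is Lipschitz.

Similarly, $\|\nabla T\|^2=4\sum_B|B|v_B^{-3}\le4p$. The Gaussian Poincaré inequality bounds the variance. ∎

With $Z$ standard normal, integration by parts gives
$$
\omega:=\mathbb E\,w(Z^2)=4\Phi(-1)-2\phi(1),\qquad 2\,\mathbb E[Z^{-2};Z^2>1]=\kappa\omega, \tag{6}
$$
$$
\mathbb E(1-Z^2)_+=\mathbb E(Z^2-1)_+=(1+\kappa)\omega,\qquad \mathbb E\,w(Z^2)^2Z^2=\kappa\omega. \tag{7}
$$

**Lemma 8 (A Stein equation).** *There is a function $h$, satisfying the conditions of Lemma 7, such that for $v>1$,*
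$$
2vh'(v)=\frac{2}{\kappa v}-\psi(v),\qquad\text{where }\psi(v):=w(v)-(v-1)h(v), \tag{8}
$$
*and $0\le h\le\min(w,1/v)$, $\ 0\le\psi\le w$, $\ |2vh'|\le1$.*

*Proof.* Let $q(v)=\sqrt v\,e^{-v/2}$, so that $q'=-q\,(v-1)/(2v)$. For $v\ge1$ define
$$
h(v)=\frac1{q(v)}\int_1^v q(u)\,\frac{2/\kappa-(u-1)}{2u^2}\,du .
$$
Differentiation gives (8).

Since $q(u)/u$ is proportional to the $\chi_1^2$ density, (6) says that the integral over $(1,\infty)$ is zero. The integrand changes sign once, from positive to negative, so $h\ge0$. Also,
$$
q(v)h(v)=\int_v^\infty q(u)\,\frac{u-1-2/\kappa}{2u^2}\,du\le\frac1v\int_v^\infty-q'(u)\,du=\frac{q(v)}v .
$$
Thus $h\le1/v$, and hence $0\le\psi\le w$.

Since $\kappa>2$, (8) now gives $|2vh'|\le1$ and $h'\le v^{-2}=w'$. Integrating the last inequality yields $h\le w$. ∎

**Lemma 9 (Coupling with pure noise).** *On an enlarged space there is $\varepsilon'\sim N(0,I_p)$ such that the pairs $(\varepsilon_i,\varepsilon_i')$ are independent across $i$, and*
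$$
|\varepsilon_i'|\le|Y_i|,\qquad \mathbb E(\varepsilon_i'^2-\varepsilon_i^2)^2\le8\min(\theta_i^2,1).
$$

*Proof.* We use the standard maximal reflection coupling. Set $\varepsilon_i'=Y_i$ with probability $\min\{1,\phi(Y_i)/\phi(\varepsilon_i)\}$, and $\varepsilon_i'=-\varepsilon_i$ otherwise. Its density is
$$
\min\{\phi(z-\theta_i),\phi(z)\}+\{\phi(z)-\phi(z-\theta_i)\}_+=\phi(z).
$$
The second case occurs only when $|\varepsilon_i|<|Y_i|$.

In both cases $|\varepsilon_i'^2-\varepsilon_i^2|\le|\theta_i^2+2\theta_i\varepsilon_i|$, so the second moment is at most $\theta_i^4+4\theta_i^2$. It is also at most $4\operatorname{Var}(Z^2)=8$. ∎

Primes on $T,U,H,D,N,\Delta$ denote quantities computed from the data $\varepsilon'$, whose mean is zero. By (I3), $T'\le T$ and $U\le U'$.

### Main argument

**Step 1: The number of blocks.** Let $\Delta_h$ be the variable in (5) for $F_h$, and set $Q=\sum\theta_iY_ih(v_i)$. By (I2), $\langle\varepsilon,F_h\rangle=\sum v_ih(v_i)-Q$. Lemmas 7 and 8 give
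$$
\sum_i(v_i-1)h(v_i)-Q-\Delta_h=\sum_B2v_Bh'(v_B)\ge\frac{2D}\kappa-\sum_{i:\,v_i>1}\psi(v_i).
$$
The inequality holds because $\psi\ge0$ and every block has at least one element. Since $(v-1)h+\psi=w$, we obtain
$$
2D\le\kappa\,(T-Q-\Delta_h). \tag{9}
$$

Condition on $(|Y_i|)_i$, which determines $v$, and put $z_i=\theta_i|Y_i|$. The signs of the $Y_i$ are then independent. The variable $\theta_iY_i$ has conditional mean $z_i\tanh z_i\ge0$ and conditional variance $z_i^2/\cosh^2z_i\le1$. Hence $\mathbb EQ\ge0$, and the negative part of $Q$ satisfies $\mathbb EQ_-^2\le\mathbb E\sum h(v_i)^2\le N$. Taking expectations in (9) gives
$$
2\,\mathbb ED\le\kappa N. \tag{10}
$$

Next, $\|F_h\|^2=\sum v_ih(v_i)^2\le T$. The number of blocks with $v_B>1$ is $\sum_B\{1/v_B+w(v_B)\}\le D+T$. Therefore $\operatorname{tr}\{(\nabla F_h)^2\}\le2T+2(D+T)$. By (5) and (10), $\mathbb E\Delta_h^2\le CN$, and (9) yields
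$$
\mathbb E(2D-\kappa T)_+\le C\sqrt N. \tag{11}
$$

**Step 2: The loss.** By Lemma 7 with $g=w$, the Jacobian of $\widehat\theta$ has eigenvalues in $[0,2]$ and trace $T+2D$. Put
$$
\Delta=\langle\varepsilon,\widehat\theta-\theta\rangle-T-2D .
$$
By (I2), $\|Y-\widehat\theta\|^2=\sum(1-w_i)^2v_i=p-T-U$. Expanding the same quantity as $\|\varepsilon-(\widehat\theta-\theta)\|^2$ gives
$$
\Lambda=T+4D-U-(\|\varepsilon\|^2-p)+2\Delta. \tag{12}
$$
Thus $\mathrm{df}=N+2\mathbb ED$ and $\rho\le N+4\mathbb ED$, so (10) proves (3). From (5) and the Poincaré inequality we also get
$$
\mathbb E\Delta^2\le\rho+2\,\mathrm{df}\le CN,\qquad \operatorname{Var}\Lambda\le16\rho\le CN. \tag{13}
$$

By (7), the first bound in (3) is an equality when $\theta=0$ and there are no order relations. Sharpness of the second is shown at the end of Appendix B.

**Step 3: The upper bound in (4).** Let $g\in[0,1]^p$ be monotone. Then $-(1-g)^2$ is monotone. By (I1) and coordinatewise minimization,
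$$
\sum\{(1-g_i)^2Y_i^2+2g_i-1\}\ge\sum\{(1-g_i)^2v_i+2g_i-1\}\ge T-U .
$$
Taking expectations gives $N\le\rho^*+\mathbb EU$. The difference $H'-U'=\|\varepsilon'\|^2-p$ has mean zero. Hence, by (2), $\mathbb EU\le\mathbb EU'=\mathbb EH'=\Gamma$.

**Step 4: The lower bounds in (4).** For the data $\varepsilon'$, (I2) gives $\langle\varepsilon',\widehat\theta(\varepsilon')\rangle=H'$. That is,
$$
H'=T'+2D'+\Delta'. \tag{14}
$$
It follows that $\Gamma\le(1+\kappa)N'\le(1+\kappa)N$.

Now take the monotone vector $g_i=\mathbb Ew_i$. We have
$$
(1-g_i)\theta_i=\mathbb E(w_i\varepsilon_i)-(\mathbb E\widehat\theta_i-\theta_i),\qquad \{\mathbb E(w_i\varepsilon_i)\}^2\le\operatorname{Var}w_i .
$$
Therefore $\rho^*\le2\rho+2\sum\mathbb Ew_i^2\le4(1+\kappa)N$. ∎

## Appendix B. Proofs of Theorems 2 and 3

Relabel the coordinates along a linear extension of the order, so that each set $\{1,\dots,j\}$ is initial. Put $S_j=\sum_{i\le j}(\varepsilon_i'^2-1)$ for $0\le j\le p$.

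Under the posterior, $\|\vartheta-\widehat\theta\|^2$ has mean $T$ and variance at most $2T$. Chebyshev's inequality gives
$$
|\widehat r^{\,2}-T|\le c_\gamma\sqrt T,\qquad c_\gamma=\{2/\min(\gamma,1-\gamma)\}^{1/2}. \tag{15}
$$

Let $W$ be a standard Brownian motion and $M=\max_{[0,1]}W$. For $\ell\ge k\ge0$ and $a\ge0$, the reflection principle gives
$$
\mathbb P\{M\le(1+k)a,\ W_1\le-(\ell-1-2k)a\}=\Phi((\ell+1)a)-\Phi((\ell-1-2k)a). \tag{16}
$$

### Auxiliary lemmas

**Lemma 10 (Reduction to a random walk).** *For each $k\in\{0,\kappa\}$ there is a random variable $\xi\ge c_\gamma\sqrt T$ such that*
$$
|\Lambda-\rho|\le\xi,\qquad \Lambda\le(1+2k)T-S_p+\xi,\qquad \max_jS_j\le(1+k)T+\xi. \tag{17}
$$
*For $k=\kappa$, $\mathbb E\xi\le C\sqrt N$. For $k=0$, $\mathbb E\xi\le C(\sqrt N+\mathbb ED+\mathbb ED')$.*

*Proof.* Take
$$
\xi=c_\gamma\sqrt T+|\Lambda-\rho|+\big|\|\varepsilon\|^2-p-S_p\big|+2|\Delta|+|\Delta'|+2(2D-kT)_++(2D'-kT')_+ .
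$$
The second inequality in (17) follows from (12). The third follows from (14), because $\max_jS_j\le H'$ by (2) and $T'\le T$.

By Lemma 9 and (4),
$$
\mathbb E(\|\varepsilon\|^2-p-S_p)^2\le16\sum_i\frac{\theta_i^2}{1+\theta_i^2}\le16\rho^*\le CN .
$$
The other terms are bounded by (11) and (13), applied to both $Y$ and $\varepsilon'$, together with $N'\le N$. ∎

**Lemma 11 (Few initial sets imply few blocks).** *For $0<\eta\le1$,*
$$
\mathbb ED\le C\eta N+C\eta^{-1}\log\mathcal Z(\eta^2/8).
$$

*Proof.* With maxima taken over initial sets, define
$$
X_1=\max_A\Big\{\sum_{i\in A}(\varepsilon_i^2-1)-\eta|A|\Big\},\qquad
X_2=\max_A\Big\{-\sum_{i\notin A}(\theta_i\varepsilon_i+\eta\theta_i^2)-\eta|A|\Big\}.
$$
We use $\mathbb E\max_AV_A\le t^{-1}\log\sum_A\mathbb Ee^{tV_A}$ and the bound $\log\mathbb Ee^{t(Z^2-1)}\le2t^2$ for $0\le t\le1/4$. Taking $t=\eta/4$ for $X_1$ and $t=2\eta$ for $X_2$ gives
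$$
\mathbb EX_1,\ \mathbb EX_2\le4\eta^{-1}\log\mathcal Z(\eta^2/8).
$$

The sets $\{w>t\}$ are initial. Integrating over $t\in(0,1)$ gives
$$
\sum w_i(\varepsilon_i^2-1)\le\eta T+X_1,\qquad
-\sum(1-w_i)\theta_i\varepsilon_i\le\eta T+\eta\sum(1-w_i)\theta_i^2+X_2. \tag{18}
$$
The two left sides add up to $\langle\varepsilon,\widehat\theta-\theta\rangle-T$, whose mean is $2\mathbb ED$.

It remains to bound $\sum(1-w_i)\theta_i^2$. Write $1-w_i=(1-w_i)^2+w_i(1-w_i)$. In the first part use $(1-w_i)\theta_i=w_i\varepsilon_i-(\widehat\theta_i-\theta_i)$. In the second use $\theta_i=Y_i-\varepsilon_i$ and $\sum w_i(1-w_i)Y_i^2=T$. This gives
$$
\sum(1-w_i)\theta_i^2\le2\Lambda+2T+4\sum w_i\varepsilon_i^2 .
$$
By (3) and (18), the mean of the right side is at most $CN+4\mathbb EX_1$. The lemma follows. ∎

### Upper bounds

Put $\ell=L^2$ and $b=\ell-1-2k$, and assume $b>0$. For $u\ge0$ define
$$
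\mathcal E_u=\{\Lambda+u>\ell(T-c_\gamma\sqrt T)\}.
$$
By (15), a miss implies $\mathcal E_0$. The slack $u$ is used in Appendices C and D. Recall from (4) that $N\ge c\sqrt p$.

**Step 1: A bound for small $N$.** Let $t=\rho/\ell$, which is not random. On $\mathcal E_u$, (17) gives $T\le t+u+2\xi$. It then gives
$$
\max_jS_j\le(1+k)t+C(u+\xi),\qquad S_p\le-bt+C(u+\xi).
$$

The increments of $S$ are i.i.d., with variance $2$ and a finite moment generating function near zero. By Komlós, Major and Tusnády (1976), the linearly interpolated walk, rescaled to $[0,1]$, can be coupled to within $C\log p$ of $\sqrt{2p}\,W$, outside an event of probability $C/p$. Both $M$ and $W_1$ have bounded densities. Apply (16) with $a=t/\sqrt{2p}$, and apply Markov's inequality to $\xi$. For every $y>0$,
$$
\mathbb P(\mathcal E_u)\le\alpha_k(L)+\frac{\mathbb E\xi}{y}+C\,\frac{u+y+\log(2p)}{\sqrt p}. \tag{19}
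$$

**Step 2: A bound for large $N$.** On $\mathcal E_u$, (17) also gives $bT\le-S_p+u+(\ell+1)\xi$. Hence either $T<N/2$, or $|S_p|\ge bN/4$, or $u+(\ell+1)\xi\ge bN/4$. Since $\operatorname{Var}T\le4p$ and $\operatorname{Var}S_p=2p$,
$$
\mathbb P(\mathcal E_u)\le C\Big(\frac p{N^2}+\frac{u+\mathbb E\xi}N\Big). \tag{20}
$$

**Step 3: Arbitrary orders.** Take $k=\kappa$, so that $\mathbb E\xi\le C\sqrt N$. If $N\le p^{5/9}$, use (19) with $y=p^{7/18}$. Otherwise use (20). In both cases
$$
\mathbb P(\mathcal E_u)\le\alpha_\kappa(L)+Cp^{-1/9}+Cu/\sqrt p. \tag{21}
$$
This proves Theorem 2(a).

**Step 4: Tame orders.** Take $k=0$. Apply Lemma 11 to $D$ and $D'$, and let first $p\to\infty$ and then $\eta\to0$. This shows that $\delta_p:=\sup_\theta\mathbb E\xi/N\to0$.

If $N\le\delta_p^{-1/2}\sqrt p$, use (19) with $y=\delta_p^{1/4}\sqrt p$. Otherwise use (20). Uniformly in $\theta$,
$$
\mathbb P(\mathcal E_u)\le\alpha_0(L)+o(1)+Cu/\sqrt p. \tag{22}
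$$
This proves Theorem 3(a). The total order is tame, since $\mathcal Z(t)\le(1-e^{-t})^{-1}$.

**Step 5: Grids.** The lattice $\mathbb N^d$ has at most $\exp(C_ds^{1-1/d})$ initial sets of size $s$ (Bhatia, Prasad and Arora, 1997). Grids are therefore tame.

Dudley (1979) shows that Gaussian white noise is unbounded on the lower layers of the unit square. Thus its expected maximum over a finite family of lower layers, which we take to include the empty set, can be made arbitrarily large. The rescaled grid points whose first two coordinates lie in a given lower layer form an initial set. The multivariate central limit theorem and Fatou's lemma now give $\Gamma/\sqrt p\to\infty$.

By (4), $\inf_\theta N/\sqrt p\to\infty$. Then (20) and $\delta_p\to0$ prove Theorem 3(c).

### Lower bounds

**Step 6: The least favorable configuration.** Fix $k\in\{0,\kappa\}$, $a>0$ and $\ell'>\max(\ell,k)$. Set $m=0$ if $k=0$, and $m=\lfloor a\sqrt{2p}/\omega\rfloor$ if $k=\kappa$. Let $1,\dots,m$ be mutually incomparable, and let all of them precede the chain $m+1\prec\dots\prec p$.

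Let $\theta$ be constant on the last $\lceil p^{3/4}\rceil$ coordinates and zero elsewhere, with
$$
\|\theta\|^2=(\ell'-k)a\sqrt{2p}.
$$
Define $H_c=\max_{m\le j\le p}\sum_{m<i\le j}(Y_i^2-1)$.

By Doob's inequality, the centered partial sums of $Y_i^2$ within the support of $\theta$ are uniformly $o_P(\sqrt p)$. Donsker's theorem therefore gives
$$
H_c/\sqrt{2p}\ \Rightarrow\ \max\{M,\ W_1+(\ell'-k)a\}.
$$

Define the event
$$
\mathcal G=\{H_c<a\sqrt{2p}\}\ \text{ if }k=0,\qquad
\mathcal G=\Big\{H_c<\sum_{i\le m}(1-Y_i^2)_+\Big\}\ \text{ if }k=\kappa .
$$
By (7), the threshold is $\{(1+k)a+o_P(1)\}\sqrt{2p}$ in both cases. So (16) gives
$$
\mathbb P(\mathcal G)\to\Phi((\ell'+1)a)-\Phi((\ell'-1-2k)a). \tag{23}
$$
We claim that on $\mathcal G$,
$$
T\le\{a+o_P(1)\}\sqrt{2p},\qquad \Lambda=\{\ell'a+o_P(1)\}\sqrt{2p}. \tag{24}
$$

**Step 7: Proof of (24) for $k=0$.** Here the order is total, and $T\le H=H_c$ by (2). For any $\delta>0$,
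$$
\|\widehat\theta\|^2=\sum_{i:\,v_i>1}\frac{(v_i-1)^2}{v_i}\le2\delta H+2\sum_i(v_i-1-\delta)_+ .
$$
By (2), the last sum equals $\max_j\sum_{i\le j}(Y_i^2-1-\delta)$. Before the support of $\theta$, these partial sums form a random walk with negative drift, whose maximum is $O_P(1)$. Within the support, they are all negative with probability tending to one.

Since $H=O_P(\sqrt p)$ and $\delta$ is arbitrary, $\|\widehat\theta\|^2=o_P(\sqrt p)$. Hence $\Lambda=\|\theta\|^2+o_P(\sqrt p)$.

**Step 8: Proof of (24) for $k=\kappa$.** Let $t\ge1$. An initial set that meets the chain contains all of $1,\dots,m$. Its value in (2) is therefore at most
$$
\sum_{i\le m}(Y_i^2-t)_+-\sum_{i\le m}(1-Y_i^2)_++H_c .
$$
On $\mathcal G$, this is strictly smaller than the value of the initial set $\{i\le m:Y_i^2>t\}$. Thus the maximizer $\{v>t\}$ lies between $\{i\le m:Y_i^2>t\}$ and $\{i\le m:Y_i^2\ge t\}$, for every $t\ge1$.

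It follows that $w_i=w(Y_i^2)$ for $i\le m$ and $w_i=0$ for $i>m$. By (6), (7) and the law of large numbers,
$$
T=m\omega+o_P(m),\qquad \Lambda=\kappa m\omega+\|\theta\|^2+o_P(m).
$$
This is (24).

**Step 9: Conclusion.** Since $\ell'>\ell$, (15) and (24) show that the ball misses on $\mathcal G$, outside an event of vanishing probability. So (23) is a lower bound for the limit inferior of the miss probability.

If $\ell>1+2k$, let $\ell'\downarrow\ell$ and maximize over $a$. If $\ell<1+2k$, choose $\ell'<1+2k$ and let $a\to\infty$. This proves Theorems 2(b) and 3(b). ∎

**Sharpness of the risk bound in (3).** Take $k=\kappa$ and any $\ell'\in(\kappa,1+2\kappa)$ in this construction. For large $a$, the limit $\pi_a$ in (23) exceeds $1/2$. By (24) and $\operatorname{Var}T\le4p$,
$$
N\le\{a+2+o(1)\}\sqrt{2p},\qquad \rho\ge\{\pi_a\ell'a-o(1)\}\sqrt{2p}.
$$
Let $p\to\infty$, then $a\to\infty$, and finally $\ell'\uparrow1+2\kappa$. ∎

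## Appendix C. Posterior contraction and adaptive size

**Proof of Theorem 4.** Markov's inequality gives $\widehat r^{\,2}\le T/\gamma$. The expected posterior second moment about $\theta$ is $\rho+N$. Both upper bounds now follow from Theorem 1 and Markov's inequality.

For the lower bound, fix $\delta\in(0,1/2)$. If $N\ge\delta^{-1/2}\sqrt p$, Chebyshev's inequality gives $\mathbb P(T\le\delta N)\le16\delta$.

Otherwise, apply (17) with $k=\kappa$. The event $T\le\delta N$ implies
$$
\max_jS_j\le(1+\kappa)\sqrt{\delta p}+\xi,\qquad\text{where }\mathbb E\xi\le C\delta^{-1/4}p^{1/4}.
$$
By Donsker's theorem, this has probability at most $C\sqrt\delta+o(1)$.

On $\{T>\delta N\}$, the inequalities of Anderson and Chebyshev give
$$
\Pi(\|\vartheta-\theta\|^2\le\delta N/2\mid Y)\le\Pi(\|\vartheta-\widehat\theta\|^2\le T/2\mid Y)\le\frac8{\delta N}\to0 .
$$
Since $N\asymp\rho^*+\Gamma$ and $\delta$ is arbitrary, the theorem follows. ∎

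**Proof of Corollary 5.** The indicator of $\{1,\dots,s\}$ shows that $\rho^*\le s$, which gives the upper bound. The lower bound follows the standard arguments of Li (1989) and Cai and Low (2006).

First, take the uniform prior on $\{\pm cp^{-1/4}\}^p$. The resulting mixture has $\chi^2$-divergence
$$
\cosh(c^2/\sqrt p)^p-1\le e^{c^4/2}-1
$$
from $\mathbb P_0$. Choose $c$ so that the total variation distance is at most $(1-2\alpha)/2$. With $\mathbb P_0$-probability at least $(1-2\alpha)/2$, an honest set then contains both $0$ and a point of squared norm $c^2\sqrt p$. This gives the term $\sqrt p$, which suffices when $s<14$.

For $s\ge14$, take the uniform prior on $\{\pm1\}^s\times\{0\}^{p-s}\subset\Theta_\downarrow(s,R)$. The largest posterior atom has expectation $\Phi(1)^s$. A set of squared diameter at most $4\delta s$ contains at most $\sum_{j\le\delta s}\binom sj$ support points. For a small universal $\delta$, this count is at most $\{0.9/\Phi(1)\}^s$.

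The probability that the set both covers and is this small is therefore at most $0.9^s\le1/4$. So its squared diameter exceeds $4\delta s$ with probability at least $1/4$. ∎

**Proof of Corollary 6.** In units of $\lambda$, the omitted coordinates add at most $u=R^2p_n^{-2\beta_0}n/\sigma^2=o(\sqrt{p_n})$ to the loss. Coverage follows from (22).

In the original units, indicators of initial segments give $\lambda\rho^*\le\min_{j\ge1}(\lambda j+R^2j^{-2\beta})$. Also $\lambda\Gamma\le\lambda\sqrt{8p_n}$. Theorem 4 gives the bound on the radius. ∎

## Appendix D. Unknown noise variance

**Proposition 12.** *Replace $\lambda$ throughout the procedure by an estimate satisfying $\widehat\lambda/\lambda=1+o_P(p^{-1/2})$ uniformly in $\theta$. Then the asymptotic upper bounds on the miss probability in Theorems 2 and 3 continue to hold.*

In regression, the residual variance estimate qualifies when its degrees of freedom $\nu$ satisfy $\nu/p\to\infty$.

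*Proof.* With $\lambda=1$, the new weights are $\widetilde w_i=(1-\widehat\lambda/v_i)_+$. On the event $\widehat\lambda\ge1/2$,
$$
|\widetilde w_i-w_i|\le|\widehat\lambda-1|\,v_i^{-1}\mathbf 1\{v_i>1/2\}.
$$
Hence $T$ changes by at most $2p|\widehat\lambda-1|=o_P(\sqrt p)$. By (15), the new squared radius is at least $T-c_\gamma\sqrt T-o_P(\sqrt p)$.

By (I2), the posterior mean moves by a squared distance of at most $2p(\widehat\lambda-1)^2=o_P(1)$. Since $\rho\le Cp$, the loss changes by $o_P(\sqrt p)$.

Therefore, outside an event of uniformly vanishing probability, a miss implies $\mathcal E_u$ for a deterministic $u=o(\sqrt p)$. The bounds (20)–(22) complete the proof. ∎
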